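\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\begin{document}

\title{\bf Optimal Long-Run Accuracy of Safe Multi-Agent Coordination\\ under a Common Stochastic Wind and Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how close to their goals $N$ unicycle agents in the free plane can stay if they must never collide. The agents are subject to a common white Gaussian wind of known bounded mean and to independent white sensor noises. They share a clock and a random seed, and they start in a known disk with a known positive clearance. We design protocols that are safe for all time with any prescribed probability below one, and whose long-run mean-square error is arbitrarily close to a lower bound valid for every protocol. If the communication radius exceeds the safety distance $d_m$, the optimal error is that of the centralized Kalman filter. Otherwise it is that of the individual Kalman filters plus $\kappa_Nd_m^2$, where $\kappa_N\sim5N/36$ is a geometric constant. The inputs are bounded, with bounds that grow as the optimum is approached. We also bound the error under any speed limit above the mean wind speed.
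\end{abstract}

\section{Introduction}

A basic task in multi-agent coordination is to bring vehicles to assigned locations, and to hold them there, without collisions and with little communication. When the states are known exactly, it can be addressed by vector fields \cite{Panagou}, or by spreading the agents onto a grid and routing them \cite{SEAR,Chinta}. Wind and imperfect sensors make safety and accuracy compete, since an agent that corrects its position from a noisy estimate may move into a neighbor.

One line of work treats the uncertainty as a \emph{bounded disturbance}. In \cite{GP19}, for example, safety and convergence to a neighborhood of the goals are obtained for aircraft under bounded wind and sensor errors. In this setting a fixed enlargement of the safety distance can absorb the estimation error.

A second line uses \emph{Gaussian noise}. The work closest to ours is that of Garg, Han and Panagou \cite{GHP}, whose model we adopt. For small noise and non-interacting goals, their Theorems 3 and 4 assert that, with probability $0.997$, the agents are safe at all times and their limiting errors are at most a constant $\epsilon_f$. The proofs apply a three-sigma bound on the filter error at all times at once. The output-feedback barrier functions of \cite{Clark} also require the filter error to stay in a fixed ball forever. In the white-noise model studied here this event has probability zero, and no protocol has a finite limiting error (Theorem \ref{th:converse}). A related difficulty under state feedback is pointed out in \cite{So}. Recent guarantees under output feedback \cite{Zhao} and under a team-wide risk budget \cite{Sund} concern finite horizons. Without safety constraints, the Kalman error covariance is known to be the limit of accuracy for linear systems \cite{CGP}. We know of no earlier result that identifies this limit when collisions must be avoided forever.

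Here we identify it for the model of \cite{GHP}, in which all agents feel the same wind. We assume a shared clock and random seed, and known bounds on the initial clearance and spread. The contributions are: (i) a protocol that is safe for all time with probability $1-\delta$, for any $\delta>0$, any noise level and any communication radius, including zero; (ii) the exact optimal long-run mean-square error for every communication radius, when no input limit is prescribed; (iii) the exact optimal probability of being near the goals at a late time, again without a prescribed input limit, when the communication radius exceeds the safety distance; and (iv) an error bound under any speed limit above the mean wind speed.

Section \ref{sec:model} gives the model and the formula for the optimum. Section \ref{sec:design} constructs the protocol and proves its safety, accuracy and optimality. Section \ref{sec:numbers} evaluates the formula on the example of \cite{GHP}, and Section \ref{sec:concl} discusses limitations.

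\section{Modeling and Problem Statement}\label{sec:model}

There are $N\ge2$ agents. Agent $i$ has position $r_i\in\R^2$, heading $\theta_i\in\R$ and inputs $u_i,\omega_i\in\R$, so reverse motion is allowed. With $\eta(\theta)=(\cos\theta,\sin\theta)^T$, the model of \cite{GHP} in It\^o form is
\begin{equation}\label{model}
\begin{aligned}
\dd r_i&=\big(u_i\eta(\theta_i)+\bar w(t)\big)\dd t+\dd Z, &\qquad \dd\theta_i&=\omega_i\,\dd t,\\
\dd y_i&=r_i\,\dd t+\dd V_i, & \dd\vartheta_i&=\theta_i\,\dd t+\dd V_i^\theta .
\end{aligned}
\end{equation}
The outputs $y_i,\vartheta_i$ start at zero. The processes $Z,V_i,V_i^\theta$ are independent Brownian motions started at zero. The covariances of $Z$ and $V_i$ per unit time are $P_w\succ0$ and $P_i\succ0$. The mean wind is continuous, with $\|\bar w(t)\|\le w_{\max}$.

Let $d_m>0$ be the safety distance. The goals $r_{gi}$ and the deterministic initial positions satisfy
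\begin{equation}\label{init}
\|r_{gi}-r_{gj}\|>d_m,\qquad \|r_i(0)-r_j(0)\|\ge d_0>d_m\quad(i\ne j),\qquad \|r_i(0)\|\le\rho_0 .
\end{equation}
The agents know their labels, the goals, $\bar w$, the noise covariances, $d_0$ and $\rho_0$. They do not know the initial positions or headings. They share a clock and a random seed $\zeta$, which is drawn in advance and is independent of the noises. Agent $i$ observes $y_i,\vartheta_i$, and it can exchange data with agent $j$ while $\|r_i-r_j\|\le R_c$. Safety and accuracy are expressed by
\[
\mathcal S=\{\|r_i(t)-r_j(t)\|>d_m\ \text{ for all }t\ge0,\ i\ne j\},\qquad
J_T=\frac1{NT}\sum_{i=1}^N\int_0^T\|r_i(t)-r_{gi}\|^2\,\dd t .
\]

Put $p_i=r_i-Z$ and $O_i(t)=\int_0^tZ\,\dd s+V_i(t)$. Then $y_i(t)=\int_0^tp_i\,\dd s+O_i(t)$ and $r_i-r_j=p_i-p_j$, so the noise enters the feedback loop only through the signals $O_j,V_j^\theta$. A \emph{protocol} is a causal control rule whose loop is well posed: for each initial state, $p_i(t)$ is a measurable function of $\zeta$ and of these signals on $[0,t]$. We call $R_c>d_m$ the \emph{linked} case and $R_c\le d_m$ the \emph{silent} case. In the silent case no link forms before safety is lost. We therefore disable the links, and $p_i(t)$ is a function of $\zeta,O_i,V_i^\theta$ alone.

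The optimum has an estimation part and a geometric part. For the first, let $P_0=(\sum_iP_i^{-1})^{-1}$, and for $j=0,\dots,N$ let $\Pi_j\succ0$ solve
\[
\Pi_jP_j^{-1}\Pi_j=P_w .
\]
Thus $\Pi_i$ is the steady-state Kalman covariance for estimating $Z$ from sensor $i$, and $\Pi_0$ is the one for all sensors together.

For the second, call sets (or points) $S_1,\dots,S_N$ in the plane \emph{$d$-separated} if $\|x-y\|\ge d$ whenever $x\in S_i$, $y\in S_j$ and $i\ne j$. Define
\[
k_N(L)=\inf\ \frac1{NL^2}\sum_{i=1}^N\int_{[0,L]^2}\dist^2(x,S_i)\,\dd x,\qquad \kappa_N=\sup_{L=1,2,\dots}k_N(L),
\]
where the infimum is over nonempty $1$-separated sets. Finally, set
\begin{equation}\label{Jstar}
J^*=\begin{cases}\tr\Pi_0, & R_c>d_m,\\[1mm] \dfrac1N\displaystyle\sum_{i=1}^N\tr\Pi_i+\kappa_Nd_m^2, & R_c\le d_m.\end{cases}
\end{equation}
Our problem is to find the infimum of the numbers $J$ for which some protocol achieves
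\[
\PP\big(\mathcal S\cap\{\limsup_{T\to\infty}J_T\le J\}\big)\ge1-\delta
\]
from every initial state in \eqref{init}. Theorems \ref{th:safe}--\ref{th:converse} show that \emph{this infimum equals $J^*$ for every $\delta\in(0,1)$}. We first estimate $\kappa_N$.

\begin{lemma}\label{lem:kappa}
If $N'=m^2+mn+n^2\ge N$ for some integers $m,n$, then
\[
\max\{1/2,\ \sqrt{5N}/6-1\}\le\sqrt{\kappa_N}\le\sqrt{5N'}/6 .
\]
Taking $N'=\lceil\sqrt N\rceil^2$ gives $\kappa_N=5N/36+O(\sqrt N)$.
\end{lemma}

\begin{proof}
The triangular lattice of spacing $1$ has a triangular sublattice of spacing $\sqrt{N'}$ and index $N'$. Let the $S_i$ be $N$ of its cosets. The mean of $\dist^2(\cdot,S_i)$ over a period is $5N'/36$, and averaging over translations gives $k_N(L)\le5N'/36$. Next, any $1$-separated sets satisfy $\dist^2(x,S_i)+\dist^2(x,S_j)\ge1/2$ for $i\ne j$, so $\kappa_N\ge1/4$.

For the remaining bound we use two results of Fejes T\'oth \cite{FT} on $\Omega=[0,L]^2$. First, $\Omega$ contains at most $2(L+1)^2/\sqrt3$ points with mutual distances at least $1$. Second, $\int_\Omega\dist^2(x,F)\,\dd x\ge5L^4/(18\sqrt3\,|F|)$ for every finite nonempty $F$. Let $F_i$ consist of a maximal subset of $S_i\cap\Omega$ with mutual distances at least $1$, together with the $4L$ integer points of $\partial\Omega$. Then $\dist(x,F_i)\le\dist(x,S_i)+1$ on $\Omega$, and $\sum_i|F_i|\le2(L+1)^2/\sqrt3+4NL$. Since $\sum_i|F_i|^{-1}\ge N^2/\sum_i|F_i|$, the mean of $\dist^2(x,F_i)$ over $i$ and $x\in\Omega$ is at least $5N/36-o(1)$ as $L\to\infty$. Minkowski's inequality gives the claim.
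\end{proof}

\section{Robust Coordination: Design and Analysis}\label{sec:design}

The design keeps the Kalman estimates out of the safety argument. First we construct planned paths that stay separated whichever of the allowed destinations the agents select. Then we show that long averages of the measurements give each agent a moving frame, and that these frames agree for all time although the agents never compare them. The paths are followed in these frames. Kalman filters only select the destinations, so a large filter error costs accuracy but cannot cause a collision.

\subsection{Control design in a common frame}

Each agent receives a periodic set of places at which it may stand.

\begin{lemma}\label{lem:pattern}
For all $d,\epsilon>0$ there are $a>0$ and finite nonempty $d$-separated sets $F_1,\dots,F_N\subset[0,a]^2$ such that, with $\Lambda=a+3d$ and $S_i=F_i+\Lambda\mathbb Z^2$,
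\[
\mathcal K:=\frac1{N\Lambda^2}\sum_i\int_{[0,\Lambda]^2}\dist^2(x,S_i)\,\dd x\le(\kappa_N+\epsilon)d^2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $d=1$. Fix $\lambda>0$, let $a=L$ be a large multiple of $N$, and let the sets $\tilde S_i$ attain $k_N(L)$ to within $\lambda$. Form $F_i$ from a finite $\lambda$-dense subset of $\tilde S_i\cap[1,L-1]^2$ and from every $N$th integer point along the boundary of $[0,L]^2$, starting with the $i$th. These sets are $1$-separated.

Let $x\in[0,L]^2$ be at distance $\beta$ from the boundary, so that $\dist(x,F_i)\le\beta+N$. Suppose $\beta\ge1+(N+1)/\lambda$. If $\dist(x,\tilde S_i)<\beta-1$, then $\dist(x,F_i)\le\dist(x,\tilde S_i)+\lambda$. Otherwise
\[
\dist(x,F_i)\le\beta+N\le(1+\lambda)(\beta-1)\le(1+\lambda)\dist(x,\tilde S_i).
\]
The rest of $[0,\Lambda]^2$ has area $O(L)$, and there $\dist(x,F_i)$ is bounded independently of $L$. Hence $\sqrt{\mathcal K}\le(1+\lambda)\sqrt{\kappa_N+\lambda}+\lambda+O(L^{-1/2})$. Take $\lambda$ small and then $L$ large.
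\end{proof}

Fix such a pattern. The sets $S_i$ are $d$-separated. The next lemma lets an agent change its place without knowing where the others stand. Time slots attached to a periodic pattern are familiar from medium access \cite{KLW}, and the expand-and-route step in part (ii) is in the spirit of \cite{SEAR,Chinta}. All paths are parametrized by $[0,1]$.

\begin{lemma}\label{lem:paths}
(i) For each $i$ and $x,x'\in S_i$ there is a path from $x$ to $x'$, determined by $(i,x,x')$, such that any $N$ of these paths, one for each agent, are $d$-separated at every instant. Its Lipschitz constant is at most $C(1+\|x-x'\|)$, where $C$ depends only on the pattern.

(ii) Fix $\rho>0$ and $d$-separated points $x_1^*,\dots,x_N^*$. For each $i$ and $\|x\|\le\rho$ there is a path from $x$ to $x_i^*$, determined by $(i,x)$, such that paths with $d$-separated starting points remain $d$-separated. These paths are uniformly Lipschitz.
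\end{lemma}

\begin{proof}
(i) Write a point of $S_i$ as $f+\Lambda m$, with \emph{site} $f\in F_i$ and \emph{cell} $m\in\mathbb Z^2$. Divide $[0,1]$ into equal slots, one for each pair $(f,f')\in\bigcup_iF_i\times F_i$. An agent is \emph{active} in the slot given by the sites of its $x$ and $x'$, and \emph{passive} in all others. The $F_i$ are disjoint, so each slot has at most one active agent.

Let superscripts denote coordinates, and let $\sg s$ be $1$ for $s\ge0$ and $-1$ for $s<0$. The slot $(f,f')$ has three equal stages, with uniform straight motion in the first and third.
\begin{enumerate}
\item A passive agent with site $g$ moves by $d\big(\sg(g^1-f'^1),\,\sg(g^2-f^2)\big)$. The active agent moves by $d\big(\sg(f^1-f'^1),\,0\big)$.
\item The passive agents wait. The active agent moves at constant speed, first horizontally and then vertically, to $x'+d\big(0,\,\sg(f'^2-f^2)\big)$.
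\item The passive agents undo their displacements. The active agent moves to $x'$.
\end{enumerate}
Consider two agents in the same cell during stage 1. In each coordinate, if one starts with a strictly larger value, then its displacement is at least as large. Their distance therefore does not decrease. Two agents in different cells start at least $3d$ apart in some coordinate, and they remain at least $d$ apart. The same argument applies to stage 3 in reversed time.

In stage 2, the second coordinate of a passive agent differs from a point of $f^2+\Lambda\mathbb Z$ by a number of modulus in $[d,a+d]$. As $\Lambda=a+3d$, it is at distance at least $d$ from all of $f^2+\Lambda\mathbb Z$. Likewise, its first coordinate is at distance at least $d$ from $f'^1+\Lambda\mathbb Z$. The active agent stays on the horizontal line through $x$ or on the vertical line through $x'$, so separation is kept. The number of slots is fixed, which gives the Lipschitz bound.

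(ii) Fix $f_i\in F_i$. All agents first dilate about the origin by the factor $1+2\Lambda/d$, which makes their distances at least $d+2\Lambda$. Each then moves straight to a nearest point of its own set $S_i$. This move has length at most $\Lambda$, so separation is kept. Agent $i$ then goes to $f_i$ by part (i). Finally it follows, backwards, the path that this procedure assigns to $x_i^*$.
\end{proof}

Ties between nearest points are always broken lexicographically.

\subsection{Extension to noisy measurements}\label{sec:ext}

\textbf{Tracking in a moving frame.} Fix $\ell,\nu>0$ and $T_0\ge1$. Define $\tau_k=T_k^{1/4}$, $T_{k+1}=T_k+\tau_k$ and $I_k=[T_k,T_{k+1})$. For a signal $f$ and $k\ge2$, let $\mathcal Af$ be the affine function on $I_k$ that goes from the mean of $f$ over $I_{k-2}$ to its mean over $I_{k-1}$. Then $\mathcal Af$ is causal and continuous on $[T_2,\infty)$. The mean of a formal derivative such as $\dot y_i$ is the increment divided by the length of the block. The growing blocks play the role of the decreasing gains used in noisy consensus \cite{HM}.

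Agent $i$ chooses a velocity command $v_i\in\R^2$ and computes
\[
o_i(t)=\int_0^t(v_i+\bar w)\,\dd s,\qquad b_i=\mathcal A(\dot y_i-o_i),\qquad
\hat\theta_i(t)=\frac1t\Big(\vartheta_i(t)+\int_0^ts\,\omega_i(s)\,\dd s\Big).
\]
Integration by parts gives $\hat\theta_i(t)=\theta_i(t)+V_i^\theta(t)/t$. Until time $T_2$ the agent drifts, with $v_i=0$ and $u_i=\omega_i=0$. Afterwards it follows a planned path $\xi_i$, which starts at $\xi_i(T_2)=o_i(T_2)+b_i(T_2)$ and satisfies $\|\dot\xi_i\|\le\nu$, by setting
\begin{equation}\label{law}
v_i=\dot\xi_i-\sat_\nu(\dot b_i)-\bar w,\qquad u_i=v_i^T\eta(\hat\theta_i),\qquad \omega_i=\ell^{-1}v_i^T\eta(\hat\theta_i+\pi/2).
\end{equation}
Here $\sat_\nu$ is the projection onto the disk of radius $\nu$ about the origin. The last two formulas are the usual control of an offset point \cite{LBY}. With $\bar u=w_{\max}+2\nu$ we always have
\begin{equation}\label{inputs}
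\|v_i\|\le\bar u,\qquad |u_i|\le\bar u,\qquad|\omega_i|\le\bar u/\ell .
\end{equation}

\begin{lemma}\label{lem:frame}
Given $\delta,\ell,\nu>0$, for all large $T_0$ there is an event $\mathcal E$, determined by the noises alone and with $\PP(\mathcal E)\ge1-\delta$, on which the following holds. For every choice of planned paths, every $i$ and every $t\ge T_2$,
\begin{equation}\label{frame}
\xi_i(t)=o_i(t)+b_i(t),\qquad \|r_i(t)-\xi_i(t)-X(t)\|\le4\ell,\qquad\text{where }X=Z-\mathcal AZ .
\end{equation}
Moreover $\dot b_i(t)\to0$, and $\|\xi_i(T_2)\|\le\rho_1:=\rho_0+T_1+w_{\max}T_2+\ell$.
\end{lemma}

\begin{proof}
Write $\osc_If=\sup_{s,t\in I}\|f(t)-f(s)\|$. Let $\mathcal E$ be the event that, for all $i$, $t\ge T_0$ and $k\ge0$,
\[
|V_i^\theta(t)|\le t^{2/3},\qquad\|Z(t)\|\le t,\qquad\|V_i(T_{k+1})-V_i(T_k)\|\le\ell\tau_k,\qquad\osc_{[T_k,T_{k+2}]}Z\le\tau_k^{2/3}.
\]
By the law of the iterated logarithm, the first two conditions hold with probability tending to one as $T_0\to\infty$. For a given $k$, the last two fail with probability at most $C\exp(-c\tau_k^{1/3})$, where $C,c>0$ do not depend on $k$ or $T_0$. Since $\tau_k\ge(T_0+k)^{1/4}$, the sum of these bounds tends to zero. Hence $\PP(\mathcal E)\to1$.

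Let $E_i=r_i-o_i-Z$, and let $\mathrm{Rot}(\varphi)$ be the rotation by $\varphi$. From \eqref{model} and \eqref{law},
\[
\dot E_i=u_i\eta(\theta_i)-v_i=\big(\mathrm{Rot}(\theta_i-\hat\theta_i)-I\big)v_i-\ell\,\frac{\dd}{\dd t}\eta(\theta_i).
\]
On $\mathcal E$ the first term on the right has norm at most $\bar ut^{-1/3}$. Therefore
\begin{equation}\label{drift}
\|E_i(t)-E_i(s)\|\le2\ell+\tfrac32\bar u\,(t-s)\,t^{-1/3},\qquad0\le s<t .
\end{equation}
We have $\tau_{k+1}\le2^{1/4}\tau_k$, so $T_{k+3}-T_k\le4\tau_k$. For large $T_0$ it follows that $\osc_{[T_k,T_{k+3}]}E_i\le2\ell+6\bar uT_k^{-1/12}\le3\ell$.

Now $b_i=\mathcal A(Z+E_i+\dot V_i)$. Thus $\|\dot b_i\|\le(\tau_k^{2/3}+5\ell)/\tau_k$ on $I_k$. This tends to zero, and it is at most $\nu$ if $T_0$ is large. The saturation in \eqref{law} is then inactive, so $\xi_i=o_i+b_i$ and
\[
r_i-\xi_i-X=(E_i-\mathcal AE_i)-\mathcal A\dot V_i .
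\]
The two terms on the right have norms at most $3\ell$ and $\ell$. Finally, $E_i=r_i(0)$ before $T_2$, so $\|b_i(T_2)\|\le\rho_0+T_1+\ell$, while $\|o_i(T_2)\|\le w_{\max}T_2$.
\end{proof}

\textbf{Estimation of the frame offset.} The offset $X$ is common to all agents and does not affect safety. To stay near its goal, however, an agent must cancel it. Let $W_i=P_0P_i^{-1}$, so that $\sum_iW_i=I$. Define $y_0=\sum_iW_iy_i$, and define $o_0,b_0,E_0,V_0$ in the same way. Then $V_0$ is a Brownian motion with covariance $P_0$. For $j=0,\dots,N$ put $K_j=\Pi_jP_j^{-1}$ and
\[
\dd\hat D_j=K_j\big(\dd y_j-(o_j+\hat D_j)\,\dd t\big),\qquad\hat D_j(0)=0,\qquad\hat X_j=\hat D_j-b_j .
\]
Agent $i$ can compute $\hat X_i$. By linearity, $\hat X_0$ is a sum of $N$ terms, and agent $i$ can compute the $i$th from its own data.

\begin{lemma}\label{lem:filter}
There are stationary ergodic processes $e_j$, independent of $\zeta$ and with $e_j(t)\sim\mathcal N(0,\Pi_j)$, such that $\hat Z_j=Z-e_j$ has the increments of a Brownian motion with covariance $P_w$. There is a constant $C_1$, depending only on $P_w,P_1,\dots,P_N$, such that on $\mathcal E$, for each $h>0$, each $i$, $j\in\{0,i\}$ and all sufficiently large $t$,
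\begin{equation}\label{filter}
\|r_i(t)-\xi_i(t)-\hat X_j(t)-e_j(t)\|\le C_1\ell,\qquad\osc_{[t,t+h]}(\hat X_j-\hat Z_j)\le C_1\ell .
\end{equation}
\end{lemma}

\begin{proof}
The matrix $K_j$ is a product of two positive definite matrices, so its eigenvalues are positive. Extend the Brownian motions independently to negative times, and let $e_j$ be the stationary solution of $\dd e_j=-K_je_j\,\dd t+\dd Z-K_j\,\dd V_j$. This is the steady-state error of the Kalman--Bucy filter. Its covariance is $\Pi_j$, and the innovation $e_j\,\dd t+\dd V_j$ is Brownian with covariance $P_j$ \cite{LS}. As $\dd\hat Z_j=K_j(e_j\,\dd t+\dd V_j)$ and $K_jP_jK_j^T=P_w$, the first claim follows.

The difference $G_j=\hat D_j-\hat Z_j$ satisfies $\dot G_j=K_j(E_j-G_j)$. Hence
\[
E_j(t)-G_j(t)=e^{-K_jt}\big(E_j(t)-G_j(0)\big)+\int_0^tK_je^{-K_j(t-s)}\big(E_j(t)-E_j(s)\big)\,\dd s .
\]
By \eqref{drift}, $\limsup_t\|E_j-G_j\|\le C\ell$, where $C$ depends only on the covariances. Now
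\[
\hat X_j+e_j=(Z+E_j-b_j)-(E_j-G_j),\qquad\hat X_j-\hat Z_j=G_j-b_j .
\]
The bracket $Z+E_j-b_j$ equals $r_i-\xi_i$ if $j=i$, and it equals $\sum_kW_k(r_k-\xi_k)$ if $j=0$. So \eqref{frame} gives the first bound in \eqref{filter}. The second follows from the bound on $E_j-G_j$, from \eqref{drift}, and from $\dot b_j\to0$.
\end{proof}

\textbf{Coordination of the planned paths.} Choose $d\in(d_m,d_0)$ and a pattern from Lemma \ref{lem:pattern}. In the linked case require also that $d<R_c$ and that the goals be $d$-separated. Let $\chi$ be the maximal norm of a standard planar Brownian motion on $[0,1]$. For a period $h>0$, put
\[
\Gamma=2\log\E e^{\chi},\qquad\sigma=\|P_w\|^{1/2},\qquad B=\Gamma\sigma\sqrt h .
\]
The seed supplies independent variables $\phi$, uniform on $[0,h)$, and $U_1,U_2,\dots$, uniform on $[0,\Lambda)^2$. Set $U_0=0$. Round $n\ge1$ begins at $t_n=t_*+\phi+nh$, where $t_*$ is fixed below. The estimates are rate-limited by
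\[
c_{j,0}=0,\qquad c_{j,n}=c_{j,n-1}+\sat_B\big(\hat X_j(t_n)-c_{j,n-1}\big).
\]
The waypoints are
\[
x_{i,n}=\begin{cases}r_{gi}-c_{0,n}&\text{in the linked case},\\ \text{the point of $S_i+U_n$ nearest to $r_{gi}-c_{i,n}$}&\text{in the silent case}.\end{cases}
\]
The shifts $U_n$ act as the dither of lattice quantization \cite{ZF}.

During $[T_2,t_*]$, the path $\xi_i$ goes to the deterministic point $x_{i,0}$ by Lemma \ref{lem:paths}(ii) with $\rho=\rho_1$. We take $t_*$ so large that its speed is at most $\nu$. For a fraction $\alpha\in(0,1]$, the path goes from $x_{i,n-1}$ to $x_{i,n}$ during $[t_n,t_n+\alpha h]$, and it rests at all other times. The maneuver is as follows, with equal time given to each step.
\begin{itemize}
\item \emph{Silent case.} All agents translate by $U_n-U_{n-1}$. They then apply Lemma \ref{lem:paths}(i) to the pattern shifted by $U_n$. The two endpoints of each agent in this step are at most $B+4\Lambda$ apart.
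\item \emph{Linked case.} Lemma \ref{lem:paths}(ii) provides a fixed $d$-separated motion from the goals to the chain of points $(id,0)$, $i=1,\dots,N$. The agents follow it, translated by $-c_{0,n-1}$. They relay their terms of $\hat X_0(t_n)$ along the chain, retrace the motion, and translate together by $c_{0,n-1}-c_{0,n}$.
\end{itemize}
Parametrized by $[0,1]$, either maneuver has Lipschitz constant at most $C_2(1+B)$, where $C_2$ depends only on $d$, the pattern and the goals. An agent that finds $\|\xi_i(T_2)\|>\rho_1$, or misses a message, keeps $\xi_i$ constant from then on.

After $d$ and the pattern, we choose $h,\alpha,\nu$ and then $\ell$ so that
\begin{equation}\label{params}
C_2(1+B)\le\nu\alpha h,\qquad2C_1\ell\le B,\qquad8\ell<\min\{d-d_m,\ d_0-d\},
\end{equation}
with $8\ell\le R_c-d$ as well in the linked case. The first condition ensures $\|\dot\xi_i\|\le\nu$. Last, we take $T_0$ from Lemma \ref{lem:frame}. The loop is well posed: between update times $v_i$ is fixed by earlier data, and $\theta_i$ solves an ordinary differential equation that is Lipschitz in $\theta_i$.

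\subsection{Safety analysis}

\begin{theorem}\label{th:safe}
Let $\delta\in(0,1)$ and $R_c\ge0$, and let the agents \eqref{model} follow the protocol of Section \ref{sec:ext}. Then the inputs obey \eqref{inputs}, and $\mathcal E\subset\mathcal S$ for every initial state satisfying \eqref{init}. In particular, $\PP(\mathcal S)\ge1-\delta$.
\end{theorem}

\begin{proof}
Before $T_2$ the relative positions are constant. On $\mathcal E$, \eqref{frame} gives
\begin{equation}\label{compare}
\big|\,\|r_i(t)-r_j(t)\|-\|\xi_i(t)-\xi_j(t)\|\,\big|\le8\ell,\qquad t\ge T_2 .
\end{equation}
The points $\xi_i(T_2)$ are thus $d$-separated, because $d_0-8\ell>d$, and their norms are at most $\rho_1$. By Lemma \ref{lem:paths}(ii), the planned paths stay $d$-separated and reach the points $x_{i,0}$.

Suppose that they are at the points $x_{i,n-1}$ at time $t_n$. In the silent case, Lemma \ref{lem:paths}(i) keeps them $d$-separated during round $n$, whatever the estimates are. In the linked case, consecutive agents of the chain are at true distance at most $d+8\ell\le R_c$. So all messages arrive and the $d$-separated maneuver is completed. By induction the planned paths are $d$-separated forever. Then \eqref{compare} gives $\|r_i-r_j\|\ge d-8\ell>d_m$.
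\end{proof}

\subsection{Analysis of accuracy at the goal locations}

Let $\Psi(\rho)$ be the probability that a $\mathcal N(0,\Pi_0)$ vector has norm at most $\rho$.

\begin{theorem}\label{th:acc}
Let $\epsilon>0$ and $\delta\in(0,1)$. For each statement below, the parameters of the protocol in Theorem \ref{th:safe} can be chosen so that the statement holds from every initial state satisfying \eqref{init}.

(a) Almost surely on $\mathcal E$, $\limsup_TJ_T\le J^*+\epsilon$.

(b) For a given $u_{\max}>w_{\max}$, we have $|u_i|\le u_{\max}$ and, almost surely on $\mathcal E$,
\[
\limsup_T\sqrt{J_T}\le\sqrt{J^*+\epsilon}+C\big(\|P_w\|^{1/4}+\|P_w\|\big).
\]
The constant $C$ depends neither on $\delta$ nor on the noise covariances. In the linked case one may take $\epsilon=0$.

(c) For $R_c>d_m$ and a given $\rho>0$,
\[
\liminf_{t\to\infty}\PP\big(\mathcal S\cap\{\max_i\|r_i(t)-r_{gi}\|\le\rho\}\big)\ge\Psi(\rho)-\delta-\epsilon .
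\]
\end{theorem}

\begin{proof}
Fix $i$. Let $j=0$ in the linked case and $j=i$ in the silent case. We condition on $\phi$ until part (c).

\emph{The lag of the rate limiter.} For $n\in\mathbb Z$ put
\[
\chi_n=\sigma\max_{t_{n-1}\le t\le t_n}\big\|P_w^{-1/2}\big(\hat Z_j(t)-\hat Z_j(t_{n-1})\big)\big\|,\qquad
M_n=\sup_{k\ge0}\sum_{m=n-k+1}^n(\chi_m-B/2).
\]
The $\chi_n$ are independent copies of $\sigma\sqrt h\,\chi$. The choice of $\Gamma$ gives $\E\exp\big((\chi_n-B/2)/(\sigma\sqrt h)\big)=1$, so $\E\chi_n<B/2$ by Jensen's inequality. As in Kingman's bound for queues \cite{Kingman}, the maximal inequality for nonnegative martingales gives $\PP(M_n>x)\le\exp(-x/(\sigma\sqrt h))$. The sequence $(M_n,\chi_{n+1})$ is stationary and ergodic.

Let $l_n=\|\hat X_j(t_n)-c_{j,n}\|$. On $\mathcal E$, \eqref{filter} and \eqref{params} give $l_n\le\max\{0,\ l_{n-1}+\chi_n-B/2\}$ for all $n$ beyond some $n_0$. By iteration,
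\[
l_n\le\max\Big\{M_n,\ l_{n_0}+\sum_{n_0<m\le n}(\chi_m-B/2)\Big\}.
\]
The second entry tends to $-\infty$ almost surely, so $l_n\le M_n$ for large $n$.

Put $q_{i,n}=x_{i,n}-r_{gi}+c_{j,n}$. By \eqref{filter}, for large $t\in[t_n,t_{n+1})$ the vector $r_i-r_{gi}-q_{i,n}-e_j$ is within $C_1\ell$ of $(\xi_i-x_{i,n})+(\hat X_j-c_{j,n})$. Also $\|\hat X_j(t)-c_{j,n}\|\le l_n+\chi_{n+1}+C_1\ell$. Hence, almost surely on $\mathcal E$ and for large $t$,
\begin{equation}\label{Xi}
\|r_i(t)-r_{gi}-q_{i,n}-e_j(t)\|\le\Xi(t):=C_2(1+B)\mathbf 1_{\{t<t_n+\alpha h\}}+M_n+\chi_{n+1}+B .
\end{equation}
By the ergodic theorem, the long-run root mean square of $\Xi$ is at most
\[
\Delta:=C_2(1+B)\sqrt\alpha+C_0B,
\]
where $C_0$ is an absolute constant.

\emph{The quantization error.} In the linked case $q_{i,n}=0$. In the silent case $q_{i,n}=\psi_i(r_{gi}-c_{i,n}-U_n)$, where $x+\psi_i(x)$ is the point of $S_i$ nearest to $x$. The map $\psi_i$ is periodic. It equals $-\frac12\nabla\dist^2(\cdot,S_i)$ almost everywhere, so its mean over a period is zero. The point $c_{i,n}$ is determined by the Brownian motions and $U_1,\dots,U_{n-1}$, and $U_n$ is independent of these. Thus, for fixed $i$, the $q_{i,n}$ are independent, identically distributed, centered, and independent of $e_i$. Moreover $N^{-1}\sum_i\E\|q_{i,n}\|^2=\mathcal K$.

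The cross terms $q_{i,n}^T\int_{t_n}^{t_{n+1}}e_i\,\dd t$ are martingale differences with bounded variances, so their averages tend to zero almost surely. Minkowski's inequality and \eqref{Xi} now give, almost surely on $\mathcal E$,
\begin{equation}\label{master}
\limsup_T\sqrt{J_T}\le\sqrt{\tilde J}+\Delta,\qquad
\tilde J=\begin{cases}\tr\Pi_0&\text{(linked)},\\ N^{-1}\sum_i\tr\Pi_i+\mathcal K&\text{(silent)}.\end{cases}
\end{equation}
In the linked case $\tilde J=J^*$. In the silent case, Lemma \ref{lem:pattern} with $d$ close to $d_m$ gives $\tilde J\le J^*+\epsilon/2$. This choice fixes $C_2$.

(a) Take $h$ and $\alpha$ so small that \eqref{master} gives the claim. Then take $\nu$ large enough for \eqref{params}.

(b) Put $\nu=(u_{\max}-w_{\max})/2$ and choose $h_0$ with $C_2(1+\Gamma\sqrt{h_0})\le\nu h_0$. If $\sigma\le1$, take $h=h_0/\sigma$ and $\alpha=\sigma$, so that $B=\Gamma\sqrt{h_0\sigma}$. If $\sigma>1$, take $h=h_0\sigma^2$ and $\alpha=1$, so that $B=\Gamma\sqrt{h_0}\,\sigma^2$. In both cases the first condition in \eqref{params} holds, and $\Delta\le C(\sigma^{1/2}+\sigma^2)$.

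(c) Here $e_0$ and $\Xi$ are the same for all agents. Because $\phi$ is uniform, a fixed large time $t$ falls within a maneuver with probability $\alpha$. Hence $\E\,\Xi(t)^2\le\Delta^2$, and $\PP(\Xi(t)>\sqrt\Delta)\le\Delta$. The probability that $\mathcal E$ occurs but \eqref{Xi} fails at time $t$ tends to zero. The lower limit in (c) is therefore at least $\Psi(\rho-\sqrt\Delta)-\Delta-\delta$. Make $\Delta$ small as in (a).
\end{proof}

\subsection{Optimality analysis}

We now show that no protocol does better, even if it is designed for a known initial state and uses unbounded inputs. The idea in the silent case is that correlated observations cannot give the agents a nontrivial decision on which they agree with near certainty; compare \cite{Wits}. Safety then forces the sets of their possible positions to be separated.

\begin{theorem}\label{th:converse}
For every protocol and every initial state of \eqref{model}:

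(a) $\liminf_TJ_T\ge J^*$ almost surely on $\mathcal S$.

(b) For all $i$ and $\rho>0$, $\limsup_t\PP(\|r_i(t)-r_{gi}\|\le\rho)\le\Psi(\rho)$. Moreover, $\limsup_t\|r_i(t)-r_{gi}\|=\infty$ almost surely.
\end{theorem}

\begin{proof}
Let $\mathcal G_s$ be generated by $\zeta$, the entire paths of the $V_i^\theta$, and the paths of $Z,V_1,\dots,V_N$ on $[0,s]$. Fix $H>0$ and define the fresh observations
\[
Y_i(v)=O_i(s+v)-O_i(s)-vZ(s),\qquad0\le v\le H,\qquad Y_0=(Y_1,\dots,Y_N).
\]
The pair $(Y_0,\,Z(s+H)-Z(s))$ is independent of $\mathcal G_s$, and its law does not depend on $s$. By the Kalman--Bucy theorem \cite{LS}, for $j=0,\dots,N$ we have $Z(s+H)-Z(s)=m_j+n_j$, where $m_j$ is a centered Gaussian function of $Y_j$, and $n_j\sim\mathcal N(0,\Pi_j(H))$ is independent of $Y_j$. Here $\Pi_j(\cdot)$ solves $\dot\Pi=P_w-\Pi P_j^{-1}\Pi$ from zero. It is positive definite for $H>0$ and tends to $\Pi_j$.

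Given $\mathcal G_s$, the point $p_i(s+H)+Z(s)$ is a function $f_i(Y_j)$, where we may take $j=0$ always and $j=i$ in the silent case. With $A_i=r_{gi}-m_j$,
\begin{equation}\label{decomp}
r_i(s+H)-r_{gi}=f_i(Y_j)-A_i+n_j .
\end{equation}

(b) Take $j=0$. By Anderson's inequality \cite{Anderson}, shifting a centered Gaussian vector cannot increase the probability that it lies in a centered disk. Hence
\[
\PP(\|r_i(s+H)-r_{gi}\|\le\rho\mid\mathcal G_s)\le\PP(\|n_0\|\le\rho)<1 .
\]
Letting $H\to\infty$ gives the first claim. Iterating the bound with $H=1$ shows that, almost surely, the error exceeds $\rho$ at infinitely many integer times. This gives the second claim. The same argument applies if $r_{gi}$ is replaced by any estimate of $r_i$ computed from the data.

(a) Write $\wedge$ for the minimum. Fix $\lambda>0$ and an integer $L\ge1$, and define $M$ by
\[
\sqrt M=d_m\big(\sqrt2L+\sqrt{Nk_N(L)}\big).
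\]
The window $H$ is taken large, as specified in Step 2.

\emph{Step 1: truncation.} There is $M'$ such that, for all $z\in\R^2$ and all $j$,
\[
\E\big[\|z+n_j\|^2\wedge M'\big]\ge\tr\Pi_j(H)+\big(\|z\|^2\wedge M\big)-\lambda .
\]
Indeed, if $\|z\|\ge2R$ and $M'\ge R^2$, the left side is at least $R^2\,\PP(\|n_j\|\le R)$, which suffices for large $R$. On $\|z\|\le2R$, the left side converges uniformly to $\tr\Pi_j(H)+\|z\|^2$ as $M'\to\infty$.

Put $g(t)=N^{-1}\sum_i\big(\|r_i(t)-r_{gi}\|^2\wedge M'\big)$. In the linked case, \eqref{decomp} gives $\E[g(s+H)\mid\mathcal G_s]\ge\tr\Pi_0(H)-\lambda$, and we pass directly to Step 4. In the silent case it gives
\begin{equation}\label{cond}
\E[g(s+H)\mid\mathcal G_s]\ge\frac1N\sum_i\Big(\tr\Pi_i(H)+\E_Y\big[\|f_i(Y_i)-A_i\|^2\wedge M\big]\Big)-\lambda,
\end{equation}
where $\E_Y$ averages over the fresh observations only.

\emph{Step 2: the cost of separated sets.} We claim that, for all large $H$ and all $d_m$-separated sets $S_1,\dots,S_N$, possibly empty,
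\begin{equation}\label{geom}
\frac1N\sum_i\E\big[\dist^2(A_i,S_i)\wedge M\big]\ge k_N(L)d_m^2-\lambda .
\end{equation}
Here the distance to the empty set is infinite. On any axis-parallel square of side $Ld_m$, the mean of $N^{-1}\sum_i(\dist^2(\cdot,S_i)\wedge M)$ is at least $k_N(L)d_m^2$. If the truncation is inactive on the square, this is the definition of $k_N(L)$. If it is active for some $i$ at some point, then $\dist^2(\cdot,S_i)\wedge M\ge Nk_N(L)d_m^2$ on the whole square.

Thus \eqref{geom} holds without $\lambda$ if every $A_i$ is replaced by the sum $A$ of a $\mathcal N(0,HP_w)$ vector and an independent uniform point of $[0,Ld_m]^2$. Now $A_i\sim\mathcal N(r_{gi},HP_w-\Pi_i(H))$. As $H\to\infty$, the laws of both $A_i/\sqrt H$ and $A/\sqrt H$ converge in total variation to $\mathcal N(0,P_w)$. The integrands are bounded by $M$, so \eqref{geom} follows, uniformly in the sets.

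\emph{Step 3: safety forces separation.} Fix $v\in[0,H)$ and put $s_k=v+kH$. Let $f_i^k$ be the functions in \eqref{decomp} for $s=s_k$. By L\'evy's zero--one law, $\PP(\mathcal S^c\mid\mathcal G_{s_k})\to0$ almost surely on $\mathcal S$. Fix a sample point at which this holds. Let $\mu_i$ be the law of $Y_i$, and let $\mu_{ii'}$ be that of $(Y_i,Y_{i'})$ for $i\ne i'$. At time $s_{k+1}$ we have $r_i-r_{i'}=f_i^k(Y_i)-f_{i'}^k(Y_{i'})$, so
\[
\mu_{ii'}\{(y,y'):\|f_i^k(y)-f_{i'}^k(y')\|<d_m\}\to0 .
\]
Given the wind, $Y_i$ and $Y_{i'}$ are independent Brownian motions shifted by continuously differentiable paths. By the Cameron--Martin theorem, $\mu_{ii'}$ and $\mu_i\otimes\mu_{i'}$ are both equivalent to the same Wiener measure. Neither depends on $k$. By absolute continuity,
\begin{equation}\label{product}
(\mu_i\otimes\mu_{i'})\{(y,y'):\|f_i^k(y)-f_{i'}^k(y')\|<d_m\}\to0 .
\end{equation}

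Choose a subsequence along which the right side of \eqref{cond} tends to its lower limit. Refine it so that, for every $i$, the law of $(f_i^k(Y_i),A_i)$ converges weakly on $(\R^2\cup\{\infty\})\times\R^2$. This is possible because the first factor is compact and the law of $A_i$ is fixed. Let $\pi_i$ be the first marginal of the limit, and let $S_i=\R^2\cap\operatorname{supp}\pi_i$.

The set $\{(x,x')\in\R^2\times\R^2:\|x-x'\|<d_m\}$ is open. By \eqref{product} it is null for $\pi_i\otimes\pi_{i'}$, so the $S_i$ are $d_m$-separated. The function $\|x-z\|^2\wedge M$, given the value $M$ at $x=\infty$, is bounded and continuous. For $x\in\operatorname{supp}\pi_i$ it is at least $\dist^2(z,S_i)\wedge M$. Combining \eqref{cond} and \eqref{geom} gives, almost surely on $\mathcal S$,
\begin{equation}\label{low}
\liminf_k\E[g(s_{k+1})\mid\mathcal G_{s_k}]\ge\frac1N\sum_i\tr\Pi_i(H)+k_N(L)d_m^2-2\lambda .
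\end{equation}

\emph{Step 4: time averages.} Let $J_-$ be the right side of \eqref{low} in the silent case, and let $J_-=\tr\Pi_0(H)-\lambda$ in the linked case. For $v\in[0,H)$ and $s_k=v+kH$, the variables $g(s_{k+1})-\E[g(s_{k+1})\mid\mathcal G_{s_k}]$ are bounded martingale differences. Their averages tend to zero almost surely. So, for each $v$,
\[
\liminf_n\frac1n\sum_{k<n}g(v+kH)\ge J_-\qquad\text{almost surely on }\mathcal S .
\]
By Fubini's theorem, almost surely on $\mathcal S$ this holds for almost every $v$. Integrating over $v$ and using Fatou's lemma gives $\liminf_TJ_T\ge J_-$. Finally, let $H\to\infty$ and $\lambda\to0$ along sequences, and take the supremum over $L$.
\end{proof}

\section{Numerical Comparison}\label{sec:numbers}

We evaluate \eqref{Jstar} on the example of \cite{GHP}, reading its noise covariances as intensities. The values below come from the formulas; no simulation was run. The example has $N=20$, $d_m=0.8$\,m and $P_w=P_i=0.01I$. With $R_c=7.28$\,m, the terminal radius reported in \cite{GHP} at confidence $0.997$ is $\epsilon_f=1.52$\,m.

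In the linked case, $\Pi_0=(0.01/\sqrt{20})I$ and $\sqrt{J^*}\approx0.067$\,m. Also $\Psi(\rho)=1-\exp(-\rho^2/\tr\Pi_0)$, so $\Psi(0.17)>0.998$. By Theorem \ref{th:acc}(c), for any $R_c>0.8$\,m there is a protocol with the following property. For each sufficiently late time, with probability above $0.997$, all agents are within $0.17$\,m of their goals at that time and no collision ever occurs. By Theorem \ref{th:converse}(b), no protocol achieves this with radius $0.16$\,m.

In the silent case, $\tr\Pi_i=0.02$\,m$^2$. Lemma \ref{lem:kappa} with $N'=21$ gives $4/9\le\kappa_{20}\le35/12$. With no communication at all, the optimal root-mean-square error therefore lies between $0.55$\,m and $1.38$\,m, however far apart the goals are.

\section{Conclusions and Future Work}\label{sec:concl}

Under the assumptions of Section \ref{sec:model}, collisions can be avoided forever with any confidence below one, and the best long-run mean-square error is \eqref{Jstar}. Safety costs no long-run accuracy when $R_c>d_m$. When $R_c\le d_m$ it costs exactly $\kappa_Nd_m^2$, whatever the goals and the positive noise levels.

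The protocols are designed for long-run performance. They begin with a long drift, and the linked one makes repeated trips to exchange data. As the optimum is approached, the maneuvers become brief and fast. Theorem \ref{th:acc}(b) respects a prescribed speed limit, but its turning-rate bound, although finite, is not prescribed. The construction also relies on the wind being the same for all agents. The optimum under prescribed input limits, the case of spatially varying wind, and the exact values of $\kappa_N$ are left open.

\end{document}
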